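# TWO GOLAY SEQUENCES FOR UNIVERSAL FOURIER AND HADAMARD COMPRESSIVE IMAGING AT FIXED SAMPLING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Golay mask placed before a randomly subsampled Fourier or Hadamard transform gives a memory-efficient sensing operator, but one that works only for suitable sparsifying bases. This paper shows that a second Golay mask removes the restriction at every fixed sampling rate. We give two explicit masks of length $N=2^n$ and keep each of the resulting $2N$ rows with probability $\rho$. For any orthonormal basis chosen independently of the rows, $l_1$ minimization then stably recovers, with high probability, all signals with at most $c(\rho)N$ nonzero coefficients. More generally, the operator is bounded below on any prescribed set of unit vectors whose squared Gaussian width is at most $c\rho^3N/\log^2(e/\rho)$, provided this quantity exceeds $\log N$. For general sets and the Hadamard transform, the exponent 3 is optimal. For the (block) DCT and the Haar wavelet, $O(K\log^2(eN/K))$ measurements suffice at every sparsity $K$. With one mask, uniform recovery of Haar-sparse signals at linear sparsity is impossible. The main tool is a sampling inequality that holds for any two incoherent bases.

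***Index Terms*—** Compressed sensing, Golay sequence, universality, uncertainty principle, Gaussian width.

## 1. INTRODUCTION

Compressive imaging systems such as the single-pixel camera [2] acquire an $N$-pixel image $x$ through
$$y=\Phi x+e,\qquad \|e\|_2\le\eta .$$
If $\Psi x$ is nearly $K$-sparse for an orthonormal transform $\Psi$, the image is estimated by
$$\hat x\in\arg\min\{\|\Psi u\|_1:\ \|\Phi u-y\|_2\le\eta\}.\tag{1}$$
A Gaussian $\Phi$ is *universal*, in that it works with high probability for any given $\Psi$. At a fixed sampling rate it also tolerates $K$ proportional to $N$. It is, however, expensive to store and to apply.

Gan, Liu and Shen [1] proposed to multiply the image by a deterministic Golay sequence and then sample its Fourier or Walsh-Hadamard transform (WHT) at random. They obtained bounded coherence with the (block) DCT and the Haar wavelet. Their operator is fast and its mask needs almost no memory. The price is that it is not universal, and that its uniform guarantee loses powers of $\log N$.

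In this paper, we show that both losses disappear at fixed sampling rates once the measurements are divided between two suitable Golay masks. The row selection remains the only randomness. Section 2 reviews subsampled unitary matrices. Section 3 gives the construction, the recovery theorems and lower bounds. Section 4 proves the sampling inequality behind them, and Section 5 concludes.

*Notations:* Vectors are complex, and $\langle u,v\rangle=\mathrm{Re}\,u^*v$. The coherence $\mu(A)$ is the largest modulus of an entry of $A$. The $l_1$ distance from $\Psi x$ to the $K$-sparse vectors is $\Delta_K(x)$. The Gaussian width of a set is $w(\mathcal S)=\mathbb E\sup_{x\in\mathcal S}\langle g,x\rangle$, where $g$ has independent standard normal real and imaginary parts. Positive absolute constants are written $c,C$ and may change between occurrences.

## 2. REVIEW

Let $T$ be the $N\times N$ Fourier or WHT matrix with unimodular entries, so that $T^*T=NI$. Let $D$ be a diagonal sign matrix, and put $\mu=\mu(TD\Psi^*)$. About $\mu^2K\log^4N$ random rows of $TD$ suffice for uniform recovery [6], and this was improved in [7]. For matrices with unimodular entries, Burstein, Iosevich and Krause [8] recently reached $K\log(2K)\log(2eN/K)$. For the WHT, that order is necessary over a wide range of $K$ [9]. In particular, a factor $\log N$ remains at fixed sampling rates.

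Universality is usually obtained by drawing $D$ at random [3, 4]. A single deterministic $D$ cannot be universal: for $\Psi=TD/\sqrt N$, every omitted row puts a basis vector in the kernel. The design of deterministic masks for further bases is posed as a problem in [5].

Our benchmark is Gordon's theorem [10]. It says that a Gaussian matrix with $C(w(\mathcal S)^2+1)$ rows is bounded below on a set $\mathcal S$ of unit vectors with high probability. We will use three other standard facts.

**(F1)** [12, Thm. 6.10] A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(F2)** (Bernstein's inequality in moment form.) For independent centered $X_i$ with $|X_i|\le b$, and $q\ge2$,
$$\Big(\mathbb E\big|\textstyle\sum X_i\big|^q\Big)^{1/q}\le C\sqrt{q\textstyle\sum\mathbb E|X_i|^2}+Cqb .$$

**(F3)** [13] For $1\le K\le N$, the set $\{x:\|x\|_2\le1,\ \|x\|_1\le4\sqrt K\}$ has squared width at most $CK\log(eN/K)$.

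## 3. TWO GOLAY SEQUENCES FOR COMPRESSIVE IMAGING

### 3.1. Construction and Coherence Analysis

Let $N=2^n$ with $n\ge2$, and write $i=\sum_l i_l2^l$ in binary. Every permutation $\pi$ of $\{0,\dots,n-1\}$ gives a Golay sequence [11]
$$d_\pi(i)=(-1)^{\sum_{l=0}^{n-2}i_{\pi(l)}i_{\pi(l+1)}} .$$

**Definition 1.** *Let $d_1$ be the sequence for the order $(0,1,2,3,\dots)$. Let $d_2$ be the sequence for the order $(1,0,3,2,\dots)$, with $n-1$ left in place if $n$ is odd. Put $D_l=\mathrm{diag}(d_l)$. For $0<\rho\le1$, let $R$ be the $2N\times2N$ diagonal matrix whose entries $\delta_i\in\{0,1\}$ are independent with mean $\rho$. Define*
$$\Phi=\frac1{\sqrt M}\,R\begin{bmatrix}TD_1\\TD_2\end{bmatrix},\qquad M=2\rho N.\tag{2}$$

Here $M$ is the expected number of measurements. Both $\Phi$ and $\Phi^*$ can be applied in $O(N\log N)$ operations.

**Lemma 1.** *We have $\mu(TD_1D_2T^*)\le2\sqrt N$. Moreover, $\mu(TD_l\Psi^*)\le2\sqrt2$ for $l=1,2$ if $\Psi$ is the Haar transform or a block Type-II DCT on any partition into dyadic intervals. The latter includes the identity and the full DCT.*

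*Proof.* Call $i\mapsto\prod_l\zeta_l^{i_l}$, with all $|\zeta_l|=1$, a *phase product*. The rows of $T$ and all complex sinusoids have this form. Identify a quadratic form $Q$ in $s$ bits with the graph of its monomials. If this graph is a disjoint union of $k$ paths, counting isolated vertices, then
$$\Big|\sum_i(-1)^{Q(i)}\prod_l\zeta_l^{i_l}\Big|\le2^{(s+k)/2}.\tag{3}$$
The sum factors over the paths, so it is enough to treat one path. Split the sum over the first $t$ vertices into $A_t+B_t$ according to the last bit. Then $A_{t+1}=A_t+B_t$ and $B_{t+1}=\zeta(A_t-B_t)$ with $|\zeta|=1$. Hence $|A_t|^2+|B_t|^2=2^t$, which gives (3).

The graph of $d_1d_2$ consists of the paths $0,3,4,7,8,\dots$ and $1,2,5,6,\dots$, joined at their ends if $n$ is odd. This proves the first claim.

On a dyadic interval of length $B=2^s$, the bits of index at least $s$ are fixed, so monomials containing them contribute only signs and phase products. For either mask, the remaining graph is a path together with at most one isolated vertex. The bound in (3) is thus at most $2\sqrt B$. On its interval, a Haar vector is $B^{-1/2}$ times a phase product. A DCT vector is a combination of two phase products whose coefficients have total modulus at most $\sqrt{2/B}$. □

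For a square image, number the pixels by interleaving the bits of their two coordinates. The second mask is then the transpose of the first. The same proof applies to the 2D versions of $T$, and gives coherence at most 4 with the 2D Haar basis and the DCT on dyadic squares.

### 3.2. Recovery Analysis

Put $U_l=TD_l/\sqrt N$ and
$$V=\frac1{\sqrt2}\begin{bmatrix}U_1\\U_2\end{bmatrix},\qquad J=\begin{bmatrix}0&U_1U_2^*\\U_2U_1^*&0\end{bmatrix}.$$
Then $V$ is an isometry and $\Phi=\rho^{-1/2}RV$. The matrix $J$ is Hermitian and unitary, and its fixed vectors form the range of $V$. By Lemma 1, $\mu(J)\le2/\sqrt N$. The following theorem, proved in Section 4, exploits this symmetry.

**Theorem 1.** *Let $J$ and $O$ be $L\times L$ unitary matrices with $J=J^*$ and all entries of modulus at most $\mu/\sqrt L$. Let $R$ select each coordinate independently with probability $\rho\in(0,1]$, and put $\lambda=\log(e\mu/\rho)$. With probability at least $1-1/L$, every $z$ with $Jz=z$ satisfies*
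$$\|z\|_2\le C\left(\frac{\|Rz\|_2}{\sqrt\rho}+\frac{\mu\lambda}{\sqrt{\rho L}}\,\|Oz\|_1\right).\tag{4}$$

The choice $O=J$ gives an uncertainty principle. If a signal vanishes on the random samples in both bases, then its two coefficient vectors cannot both have $l_1$ norm much below $\sqrt{\rho L}\,\|z\|_2/(\mu\lambda)$. This leads to our main result.

**Theorem 2 (universality).** *Let $\mathcal S\subset\mathbb C^N$ be any set of unit vectors, fixed independently of $R$. If*
$$w(\mathcal S)^2+\log N\le\frac{c\,\rho^3N}{\log^2(e/\rho)},\tag{5}$$
*then, with probability at least $1-2/N$, the operator (2) satisfies $\|\Phi x\|_2\ge c\sqrt\rho/\log(e/\rho)$ for all $x\in\mathcal S$.*

*Proof.* Write $z=Vx$ and $L=2N$, and let
$$Z=\sup_{x\in\mathcal S}\sum_i(\rho-\delta_i)|z(i)|.$$
By symmetrization and Jensen's inequality, $\mathbb EZ\le\sqrt{\pi/2}\ \mathbb E\sup_x\sum_ig_i|z(i)|$, with $g_i$ independent standard normal. The map $x\mapsto(|z(i)|)_i$ is 1-Lipschitz, so the Sudakov-Fernique inequality gives $\mathbb EZ\le2w(\mathcal S)$. By (F1),
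$$Z\le W:=2w(\mathcal S)+\sqrt{2\log N}$$
except with probability $1/N$. By Chernoff's bound and (5), at most $2\rho L$ rows are selected, except with probability $1/L$. On these events,
$$\|z\|_1\le\rho^{-1}(\|Rz\|_1+W)\le\sqrt{2L}\,\|\Phi x\|_2+W/\rho .$$
Insert this into (4) with $O=J$ and $\mu=2\sqrt2$, noting that $\|Jz\|_1=\|z\|_1$. We obtain
$$1\le C\log(e/\rho)\left(\frac{\|\Phi x\|_2}{\sqrt\rho}+\frac{W}{\sqrt{\rho^3L}}\right).$$
By (5), the second term contributes at most $1/2$. □

The proof uses the masks only through $\mu(U_1U_2^*)$. It therefore applies to any two incoherent orthonormal bases, such as spikes and sinusoids, with constants depending on their coherence.

**Corollary 1.** *Let $\Psi$ be any unitary matrix, fixed independently of $R$, and let $1\le K\le N$. Suppose that $K\log(eN/K)\le c\rho^3N/\log^2(e/\rho)$. With probability at least $1-2/N$, for all $x$ and all $\|e\|_2\le\eta$, every solution of (1) satisfies*
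$$\|\hat x-x\|_2\le\frac{\Delta_K(x)}{\sqrt K}+\frac{C\log(e/\rho)}{\sqrt\rho}\,\eta .$$

*Proof.* Apply Theorem 2 to the unit vectors with $\|\Psi h\|_1\le4\sqrt K$, using (F3) and $K\log(eN/K)\ge\log N$. With $\tau=C\rho^{-1/2}\log(e/\rho)$, it follows that
$$\|h\|_2\le\tau\|\Phi h\|_2+\frac{\|\Psi h\|_1}{4\sqrt K}\qquad\text{for all }h.\tag{6}$$
For $h=\hat x-x$, feasibility gives $\|\Phi h\|_2\le2\eta$. Minimality gives $\|\Psi h\|_1\le2\sqrt K\|h\|_2+2\Delta_K(x)$. Hence $\|h\|_2\le4\tau\eta+\Delta_K(x)/\sqrt K$. □

At a fixed rate, the admissible sparsity is thus proportional to $N$ in every basis. Theorem 2 applies equally to the descent cone of any convex regularizer, whenever the unit vectors of that cone satisfy (5). For the transforms considered in [1], the dependence on the rate is much better.

**Theorem 3.** *Let $\Psi$ be a fixed unitary matrix with $\mu(TD_l\Psi^*)\le\mu$ for $l=1,2$, as in Lemma 1. Suppose that $1\le K\le N$ and*
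$$M\ge C\mu^2K\log^2(eN/K).$$
*With probability at least $1-1/N$, for all $x$ and all $\|e\|_2\le\eta$, every solution of (1) satisfies $\|\hat x-x\|_2\le\Delta_K(x)/\sqrt K+C\eta$.*

*Proof.* Apply Theorem 1 with $O=\mathrm{diag}(\Psi U_1^*,\Psi U_2^*)$ and coherence parameter $2\sqrt2\mu$. We have $\|OVh\|_1=\sqrt2\|\Psi h\|_1$. Since $M\ge\mu K$, we also have $\lambda\le C\log(eN/K)$. Hence (6) holds with $\tau=C$. □

### 3.3. Lower Bounds

The next result shows that the second mask is needed and that the exponents above cannot be lowered.

**Theorem 4.** *The following hold as $N\to\infty$.*

*(a) Fix $\rho<1$, take any single sign mask $D$, and keep each row of $TD$ with probability $\rho$. With probability tending to 1, the kernel contains a nonzero vector that is $o(N)$-sparse in the Haar basis and in every block DCT of fixed block size.*

*(b) Let $T$ be the WHT, $4\mid n$ and $K=N^{1/4}$. If $M\le cK\log^2N$, then with probability tending to 1 the kernel of (2) contains a nonzero $K$-sparse vector.*

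*(c) Let $T$ be the WHT and fix a sufficiently small $\rho>0$. For large $N$, there is a deterministic set $\mathcal S$ of unit vectors with $w(\mathcal S)^2\le C\rho^3\log(e/\rho)N$ that meets the kernel of (2) with probability at least $0.9$.*

*Proof.* (a) Let $B$ be the largest power of two with $(1-\rho)^B\ge N^{-1/2}$, so that $B$ has order $\log N$. The rows of $T$ fall into $N/B$ classes of size $B$, according to their restrictions to the pixels divisible by $B$. Distinct restrictions are orthogonal. Some class is missed entirely, except with probability $(1-N^{-1/2})^{N/B}\to0$.

Let $Dx$ be the conjugate of the missed restriction, extended by zero. Then $x$ lies in the kernel and has one nonzero pixel in each block of length $B$. It therefore has at most $(N/B)(1+\log_2B)$ Haar coefficients, and $O(N/B)$ coefficients in a fixed block DCT.

(b) Let $E$ be the set of pixels whose even-numbered bits vanish. Every monomial of either mask contains such a bit, so $d_1=d_2=1$ on $E$. The columns of (2) in $E$ therefore form a WHT of size $\sqrt N$, whose rows are kept independently with probability at most $M/\sqrt N$.

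By [9, Thm. 3.1], a WHT of size $2^s$ sampled with probability at most $c\,k(s-k)2^{k-s}$ has a nonzero $2^k$-sparse kernel vector with probability $1-o(1)$, provided $\min(k,s-k)\ge12\log_2s$. Take $s=n/2$ and $k=n/4$.

(c) Let $x_0$ be the normalized indicator of $E$. Then $z_0=Vx_0$ is supported on a set $\Lambda$ of size $O(\sqrt N)$. Put $f_0=(R-\rho I)z_0/(1-\rho)$, so that $Rf_0=Rz_0$. We have $\mathbb E\|f_0\|_2^2\le2\rho$. Since $J$ has zero diagonal, also $\mathbb E\|RJf_0\|_2^2\le2\rho^2$.

The Bourgain-Tzafriri random paving theorem [14, Thm. 5] gives $\|RJR\|\le1/2$ with probability tending to 1. It applies, for $\rho$ below an absolute constant, to any $L\times L$ matrix of norm one with entries at most $(\log L)^{-2}$. Thus, with probability at least $0.9$, we have $\|RJR\|\le1/2$, $\|f_0\|_2\le10\sqrt\rho$, $\|RJf_0\|_2\le10\rho$, and at most $4\rho N$ selected rows.

The vector $u=(I+RJR)^{-1}RJf_0$ is supported on the selected rows and has norm at most $20\rho$. Set
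$$z=(I+J)(z_0/2-f_0+u).$$
Then $Jz=z$ and $Rz=0$. For small $\rho$, also $\|z-z_0\|_2\le1/2$.

Let $\mathcal S$ consist of the unit vectors $2V^*(f+g)$ such that $f$ is supported on $\Lambda$ with $\|f\|_2\le2$, and $g$ is $4\rho N$-sparse with $\|g\|_2\le40\rho$. This set contains the kernel vector $V^*z/\|z\|_2$. By (F3), $w(\mathcal S)\le CN^{1/4}+C\rho\sqrt{\rho N\log(e/\rho)}$. □

**Connections with existing work.** The architecture and the idea of Lemma 1 come from [1]; see also [5]. Fast operators with more randomness are universal. They reach the optimal number of rows in restricted ranges of $K$ [15, 16], and they handle general sets with additional logarithms of $N$ [17]. Rows drawn from a complete family of mutually unbiased bases are studied in [18], whereas we use only two bases. Linear sparsity from one subsampled basis is known for random supports [19]. For all vectors in the kernel of one subsampled basis, comparisons of the $l_1$ and $l_2$ norms must in general lose a logarithmic factor; see [20] and Theorem 4(a). The uncertainty principles of [21] concern random supports, while in Theorem 1 the zero sets are random and the signal is arbitrary.

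The passage from Theorem 1 to Theorem 2 follows Mendelson's small-ball method [22]. Lemma 2 and Section 4.2 adapt the descent and counting argument of [8]. The new part is Sections 4.3 and 4.4, which use $Jz=z$ to handle all large amplitudes at no cost in $L$.

## 4. PROOF OF THEOREM 1

The small entries of $z$ are handled by counting. If large entries dominate, the identity $Jz=z$ makes a fixed part of them predictable from very little information about $R$. We then show that the samples cannot miss this part.

### 4.1. Preliminaries

For $q\ge2$ and $1/q+1/q'=1$, define the norm $\nu(u)=L^{1/2-1/q}\|Ou\|_q$. Every coordinate vector has $\nu$-norm at most $\mu$. By interpolation, the dual norm satisfies
$$\nu_*(u)=L^{1/q-1/2}\|Ou\|_{q'}\le\big(\|Ou\|_1/\sqrt L\big)^{1-2/q}\|u\|_2^{2/q}.\tag{7}$$
Write $\nabla$ for the gradient of $\nu^2/2$. Differentiating twice and applying Hölder's inequality gives the usual smoothness estimate
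$$\nu(f+g)^2\le\nu(f)^2+2\langle\nabla(f),g\rangle+q\,\nu(g)^2.\tag{8}$$

A *record* is a finite multiset of pairs $(i,\omega)$, where $i$ is a coordinate and $\omega^4=1$. Summing over all records gives, for $\ell\ge1$,
$$\sum_Xe^{-\ell|X|}=(1-e^{-\ell})^{-4L}\le\exp(8Le^{-\ell}).\tag{9}$$

**Lemma 2.** *Let $\nu_*(u)\le\sigma$ and $\tau_1,\dots,\tau_s>0$. There are records $X_1,\dots,X_s$ with*
$$\sum_j|X_j|\tau_j^2\le2q\mu^2\sigma^2$$
*and vectors $\hat u_j$ with $\|u-\hat u_j\|_\infty\le\tau_j$, such that $\hat u_j$ depends on $u$ only through $X_1,\dots,X_j$.*

*Proof.* The function $\Gamma(\theta)=\nu(\theta)^2/2-\langle u,\theta\rangle$ is at least $-\sigma^2/2$. Start at $\theta=0$ and run stages $j=1,\dots,s$.

In stage $j$, suppose that some entry $i$ of $u-\nabla(\theta)$ has modulus above $\tau_j$. Choose $\omega$ with $\omega^4=1$ so that $\bar\omega$ times this entry has real part at least $\tau_j/\sqrt2$. Add $\omega\tau_j/(\sqrt2q\mu^2)$ to $\theta(i)$, and add $(i,\omega)$ to $X_j$. By (8), $\Gamma$ decreases by at least $\tau_j^2/(4q\mu^2)$.

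Hence each stage terminates, and the stated bound holds. Let $\hat u_j=\nabla(\theta)$ at the end of stage $j$. The value of $\theta$ at that moment is determined by $X_1,\dots,X_j$. □

**Constants.** Define $\alpha$ by $(1+\alpha)^{400}=1.1$, and $\beta$ by $1-2\beta=1/(1+\alpha)$. Note that $0<\beta<10^{-3}$. We choose three absolute constants in order: a small $\varepsilon$, a large $C_0$, and a small $a$. The constant $C_0$ is chosen so that $t_0=e^{C_0\lambda}$ satisfies
$$\sum_{m\ge0}(m+1)\,t_0^{-1.1^m\beta/2}\le\varepsilon e^{-2\lambda}.\tag{10}$$
We will repeatedly use that $e^\lambda$ exceeds $\mu$, $1/\rho$ and $\lambda$. Constants hidden in $O(\varepsilon)$ do not depend on $C_0$ or $a$.

Let
$$\mathcal Z=\Big\{z:\ Jz=z,\ \|z\|_2=1,\ \|Oz\|_1\le\frac{a\sqrt{\rho L}}{\mu\lambda}\Big\}.$$
It suffices to prove that, with probability at least $1-1/L$, every $z\in\mathcal Z$ has $\|Rz\|_2>a\sqrt\rho$. Then (4) holds with $C=1/a$.

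We may assume that $\mathcal Z$ is nonempty. Since $\|Oz\|_1\ge1$, this forces $\sqrt L\ge\lambda/a$, so $L$ is large when $a$ is small. Unless stated otherwise, take $q=4\lambda$. From (7) and $z=O^*Oz$, every $z\in\mathcal Z$ satisfies
$$\nu_*(z)\le\sigma:=\frac{e\sqrt{a\rho}}{\mu\lambda},\qquad\|z\|_\infty\le\frac{a\sqrt\rho}{\lambda}.\tag{11}$$
Let $z_{\rm low}$ retain the entries of $z$ of modulus at most $t_0^2/\sqrt L$.

### 4.2. Small Entries

**Lemma 3.** *With probability at least $1-L^{-2}$, every $z\in\mathcal Z$ with $\|z_{\rm low}\|_2\ge1/20$ satisfies $\|Rz\|_2>a\sqrt\rho$.*

*Proof.* Put $h=\min(t_0^2/\sqrt L,\ a\sqrt\rho/\lambda)$. Let $\tau_j=2^{-j}h$ for $1\le j\le s=\lceil\log_2(40t_0^2)\rceil$. For small $a$ we have $s\le L$. Apply Lemma 2 to $z$ with thresholds $\tau_j/4$. By (11),
$$\sum_j|X_j|\tau_j^2\le1000\,a\rho/\lambda.$$
The set $S_j=\{i:|\hat u_j(i)|>3\tau_j/4\}$ is determined by $X_1,\dots,X_j$. It contains every $i$ with $|z(i)|>\tau_j$, and $|z(i)|>\tau_j/2$ on it.

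The entries of $z_{\rm low}$ are at most $h$. Those that are at most $\tau_s$ carry energy at most $1/1600$. Writing $\Omega$ for the selected set, we get
$$\sum_j\tau_j^2|S_j|\ge\frac3{6400},\qquad\sum_j\tau_j^2|S_j\cap\Omega|\le\frac{16}3\|Rz\|_2^2 .$$

For a fixed set $S$, we have $\mathbb Ee^{-|S\cap\Omega|}\le e^{-\rho|S|/2}$. Use Markov's inequality, (9) and a union bound. Except with probability $sL^{-3}$, all $j$ and all sequences of records satisfy
$$|S_j\cap\Omega|\ge\frac\rho2|S_j|-\ell\sum_{k\le j}|X_k|-8sLe^{-\ell}-3\log L .$$
Multiplying by $\tau_j^2$ and summing gives
$$\frac{16}3\|Rz\|_2^2\ge\frac{3\rho}{12800}-\frac{4000\,a\rho\ell}{3\lambda}-8st_0^4e^{-\ell}-3h^2\log L .$$

Take $\ell=C_1\lambda$, with $C_1$ depending only on $C_0$, so that the third term is at most $10^{-5}\rho$. The second term is then $O(C_1a\rho)$. For the last term, there are two cases:

- If $\lambda^2\ge\log L$, then $h^2\log L\le a^2\rho$.
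- Otherwise, $h^2\log L\le\rho\,e^{(4C_0+1)\sqrt{\log L}}L^{-1}\log L$.

Since $L\ge a^{-2}$, the right side is at least $10^{-4}\rho$ once $a$ is small. □

### 4.3. Predicting the Large Entries

Let $\mathcal B$ be the event that some $z\in\mathcal Z$ has $\|z_{\rm low}\|_2<1/20$ and $\|Rz\|_2\le a\sqrt\rho$. It remains to prove that $\mathbb P(\mathcal B)\le1/(2L)$. Suppose the contrary. For each of the finitely many $R\in\mathcal B$, choose such a vector $z=z(R)$. From now on, $\mathbb E$ denotes expectation conditional on $\mathcal B$.

**Separated levels.** Put $t_k=t_0^{(1+\alpha)^k}$. Assign coordinate $i$ to band $k$ if $t_k<\sqrt L|z(i)|\le t_{k+1}$. For some $r\in\{0,\dots,399\}$, the bands with $k\equiv r\pmod{400}$ carry expected energy at most $1/400$. Define
$$H_m=t_{r+1+400m},\qquad G_m=t_{r+400(m+1)}.$$
Then
$$t_0\le H_0\le t_0^2,\qquad H_{m+1}=H_m^{1.1},\qquad G_m=H_{m+1}^{1-2\beta}.$$
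Level $m$ consists of the coordinates with $H_m<\sqrt L|z(i)|\le G_m$.

Let $m_*$ be the first index with $H_{m_*}>L^{1/3}$. For $m<m_*$, let $z_m$ be the restriction of $z$ to level $m$. Let $z_{m_*}$ be its restriction to all levels $m\ge m_*$. The remaining coordinates belong to $z_{\rm low}$ or to the discarded bands. Hence
$$z=z_{\rm rest}+\sum_{m\le m_*}z_m,\qquad\mathbb E\|z_{\rm rest}\|_2^2\le\frac1{200},\qquad\|z_m\|_1\le\frac{\sqrt L}{H_m}.$$

**Short descriptions.** For $m<m_*$, put $u_m=z_m+2\sum_{j>m}z_j$. Then $\|u_m\|_1\le2\sqrt L/H_m$ and $\|u_m\|_2\le2$. Apply Lemma 2 to $Ju_m$, with $J$ in place of $O$, with $q=4$, and with the single threshold $H_m^{0.9}/\sqrt L$. By (7), the squared dual norm is at most $4/H_m$. We obtain a vector $Y_m$ such that
$$\|Ju_m-Y_m\|_\infty\le H_m^{0.9}/\sqrt L,$$
determined by a record of size at most $32\mu^2LH_m^{-2.8}$. By (9) with $\ell=3\log H_m$, and by (10), $Y_m$ takes at most $\exp(LH_m^{-2.7})$ values.

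Let $\mathcal F_m$ be the $\sigma$-field generated by the $Y_j$ with $m\le j<m_*$. It has at most $\exp(2LH_m^{-2.7})$ atoms. Define
$$p_m=\mathbb E[z_m\mid\mathcal F_m]\ \ (m<m_*),\qquad p_{m_*}=0,\qquad b_m=z_m-p_m,$$
and put $p=\sum_mp_m$ and $b=\sum_mb_m$.

**The unpredictable part.** Since $J$ is Hermitian,
$$\langle b,Jb\rangle=\langle z_{m_*},Jz_{m_*}\rangle+\sum_{m<m_*}\Big\langle b_m,\ Ju_m-J\big(p_m+2\textstyle\sum_{j>m}p_j\big)\Big\rangle .$$
The first term has modulus at most $\mu\sqrt L/H_{m_*}^2\le\mu H_{m_*}^{-1/2}$.

In the $m$-th summand, $\mathbb E[b_m\mid\mathcal F_m]=0$, while $Y_m$ and all $p_j$ with $j\ge m$ are $\mathcal F_m$-measurable. Its expectation therefore equals $\mathbb E\langle b_m,Ju_m-Y_m\rangle$. As $\mathbb E\|b_m\|_1\le2\sqrt L/H_m$, this has modulus at most $2H_m^{-0.1}$. By (10),
$$\mathbb E\langle b,Jb\rangle=O(\varepsilon).$$

On the other hand, put $f=z-b=z_{\rm rest}+p$. Because $Jz=z$,
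$$\langle b,Jb\rangle=1-2\langle f,z\rangle+\langle f,Jf\rangle\ge1-2\|f\|_2-\|f\|_2^2 .$$
For small $\varepsilon$, it follows that $(\mathbb E\|f\|_2^2)^{1/2}\ge0.41$. Since $\sqrt{1/200}<0.071$,
$$P:=(\mathbb E\|p\|_2^2)^{1/2}\ge0.339.\tag{12}$$

**The predictor.** For $m<m_*$, the vector $p_m$ inherits the bounds
$$\|p_m\|_2\le1,\qquad\|p_m\|_1\le\sqrt L/H_m,\qquad\|p_m\|_\infty\le G_m/\sqrt L .$$
If $j<m\le m_*$, the inner product of $z_j$ or $p_j$ with $z_m$ or $p_m$ thus has modulus at most $G_{m-1}/H_m=H_m^{-2\beta}$. By (10), these cross terms total $O(\varepsilon)$. Also $\mathbb E\langle p_m,z_m\rangle=\mathbb E\|p_m\|_2^2$ and $\sum_m\mathbb E\|p_m\|_2^2\le1$. Consequently,
$$P^2\le1+O(\varepsilon),\qquad\mathbb E\langle p,z\rangle\ge P^2-0.071P-O(\varepsilon).$$

Form $v_m$ by deleting the entries of $p_m$ of modulus at most $H_m^{1-\beta}/\sqrt L$. Then $\|p_m-v_m\|_2\le\varepsilon_m:=H_m^{-\beta/2}$. Put $v=\sum_{m<m_*}v_m$. By (10) and (12),
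$$\mathbb E\langle v,z\rangle\ge0.08,\qquad\mathbb E\|v\|_2\le2,\qquad\sum_m\mathbb E\|v_m\|_2^2\le1.\tag{13}$$
The set $\mathcal V_m$ of possible values of $v_m$ is deterministic, and each $u\in\mathcal V_m$ obeys the last two bounds in
$$\log|\mathcal V_m|\le2LH_m^{-2.7},\qquad\|u\|_\infty\le\frac{G_m}{\sqrt L},\qquad|\mathrm{supp}\,u|\le LH_m^{-2+2\beta}.\tag{14}$$

### 4.4. The Samples Cannot Miss the Predictor

Put $\Xi=\rho^{-1}R-I$. We bound $\Xi v$ in the two norms
$$\mathcal N_1(f)=\|f\|_2,\qquad\mathcal N_2(f)^2=\min_{f=f'+f''}\big(\|f'\|_2^2+\sigma^2\nu(f'')^2\big).$$
Both are at most $\|f\|_2$. By (11),
$$|\langle f,z\rangle|\le\sqrt2\,\mathcal N_2(f)\qquad(z\in\mathcal Z).\tag{15}$$

For either norm $\mathcal N$, every $f$ has an associated vector $f'$ with $\|f'\|_2\le\mathcal N(f)$ such that
$$\mathcal N(f+g)^2\le\mathcal N(f)^2+2\langle f',g\rangle+\kappa\,\mathcal N(g)^2\qquad\text{for all }g.\tag{16}$$
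For $\mathcal N_1$, take $f'=f$ and $\kappa=1$. For $\mathcal N_2$, take $\kappa=q$ and the optimal decomposition of $f$, which satisfies $f'=\sigma^2\nabla(f'')$. Adding the optimal decomposition of $g$ and applying (8) gives (16).

Let $\mathbb E_0$ denote expectation under the original, unconditioned law of $R$. For a fixed $u\in\mathcal V_m$,
$$\mathbb E_0\,\mathcal N(\Xi u)\le\gamma\|u\|_2+\varepsilon_m,\tag{17}$$
where $\gamma=\rho^{-1/2}$ for $\mathcal N_1$ and $\gamma=C\sqrt{a/q}$ for $\mathcal N_2$. The first case is a variance computation. For the second, apply (F2) to each entry of $O\Xi u$:
$$\mathbb E_0\,\mathcal N_2(\Xi u)\le\sigma\,\mathbb E_0\,\nu(\Xi u)\le C\sigma\mu\Big(\sqrt{q/\rho}\,\|u\|_2+\frac q\rho\|u\|_\infty\Big).$$
Now use (10), (11) and $\|u\|_\infty\le H_m^{-0.4}$, which holds because $L\ge H_m^3$ for $m<m_*$.

Fix $u\in\mathcal V_m$ and a vector $f$. As functions of the selectors, $\mathcal N(\Xi u)$ and $\langle f',\Xi u\rangle/\|f'\|_2$ are convex, with Lipschitz constant at most $G_m/(\rho\sqrt L)$. The second has mean zero and is omitted if $f'=0$. By (F1) and (17), each of the inequalities
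$$\mathcal N(\Xi u)\le\gamma\|u\|_2+2\varepsilon_m,\qquad\langle f',\Xi u\rangle\le\varepsilon_m\mathcal N(f)\tag{18}$$
fails with probability at most
$$\exp\!\big(-\tfrac12\rho^2H_m^{-\beta}LG_m^{-2}\big)\le e^{-7E_m},\qquad E_m:=LG_m^{-2}H_m^{-2\beta}.$$

We require (18) for all $u\in\mathcal V_m$ and all $f=\sum_{m<j<m_*}\tilde\Xi\,\tilde v_j$. Here $\tilde v_j\in\mathcal V_j$, and $\tilde\Xi$ is any possible value of $\Xi$. This family of pairs $(u,f)$ is deterministic. By (14), the logarithm of its size is at most
$$\sum_{j\ge m}2LH_j^{-2.7}+\sum_{j>m}LH_j^{-2+2\beta}\le6E_m .$$
We used $G_m\le H_m^{1.1}$ and $H_{m+1}^{-2+2\beta}=G_m^{-2}H_{m+1}^{-2\beta}$. The second identity is where the gaps between levels enter.

Since $H_m\le L^{1/3}$, we have $E_m\ge L^{1/5}$. Also $m_*\le L$. Hence (18) holds for both norms, all $m$ and all these pairs, except with probability $4Le^{-L^{1/5}}$. Conditional on $\mathcal B$, the exceptional probability is at most $8L^2e^{-L^{1/5}}$.

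Outside the exceptional event, put
$$f_m=\sum_{m\le j<m_*}\Xi v_j,\qquad X=\max_m\mathcal N(f_m),\qquad Q=\Big(\sum_m\|v_m\|_2^2\Big)^{1/2}.$$
By (16) and (18),
$$\mathcal N(f_m)^2\le\mathcal N(f_{m+1})^2+2\varepsilon_mX+\kappa\big(\gamma\|v_m\|_2+2\varepsilon_m\big)^2 .$$
Summing over $m$ and solving the quadratic inequality for $X$ gives
$$\mathcal N(\Xi v)\le X\le\sqrt\kappa\,\Big(\gamma Q+4\sum_m\varepsilon_m\Big).$$
By (10), this means
$$\|\Xi v\|_2\le\rho^{-1/2}Q+O(\varepsilon),\qquad\mathcal N_2(\Xi v)\le C\sqrt a\,Q+O(\varepsilon).$$

Finally, $v+\Xi v=\rho^{-1}Rv$ is supported on the selected coordinates. Using $\|Rz\|_2\le a\sqrt\rho$ and (15), we obtain
$$\langle v,z\rangle=\langle v+\Xi v,Rz\rangle-\langle\Xi v,z\rangle\le a\|v\|_2+C\sqrt a\,Q+O(\varepsilon).$$
On the exceptional event, $|\langle v,z\rangle|\le m_*\le L$. By (13), $\mathbb EQ\le1$, and therefore
$$0.08\le\mathbb E\langle v,z\rangle\le C\sqrt a+O(\varepsilon)+8L^3e^{-L^{1/5}} .$$
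This is false when $\varepsilon$ and then $a$ are small enough, because $L\ge a^{-2}$. Hence $\mathbb P(\mathcal B)\le1/(2L)$. Together with Lemma 3, this proves Theorem 1. □

## 5. CONCLUSIONS

Deterministic masks are compatible with universality. At any fixed sampling rate, two explicit Golay masks and a random choice of rows recover a number of coefficients proportional to $N$, uniformly over signals, in any prescribed orthonormal basis. No single mask achieves this, even for the Haar basis. For the (block) DCT and the Haar wavelet, the same operator needs $O(K\log^2(eN/K))$ measurements at every sparsity.

The results have three limitations. The rows must still be drawn at random, and the absolute constants from our proof are far too large to predict practical performance. At vanishing rates, the universal guarantee requires $M$ of order $N^{2/3}w(\mathcal S)^{2/3}$ up to logarithms, which is more than a Gaussian matrix needs. Theorem 4(c) shows that the exponent behind this requirement is optimal for general sets and the WHT. Whether it can be improved for sparse vectors in an arbitrary basis remains open.
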